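# A Short Proof of Asymptotic Optimality for Nearest Neighbor Prescriptions in Multistage Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the theorem of Bertsimas and McCord (2019) that $k$-nearest neighbor ($k$NN) weights yield strongly asymptotically optimal decisions in multistage optimization with auxiliary covariates. The original proof rests on the uniform consistency of $k$NN regression. We show that this ingredient is unnecessary: with $N$ training samples, the error needs to be controlled at only $N$ covariate values per stage. The resulting proof takes about a page, and the only limit theorems it invokes are the strong law of large numbers and the Borel–Cantelli lemma. It remains valid in compact metric spaces, where uniform consistency can fail. The same argument also sharpens the finite sample rate of the method.

## 1 Introduction

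A firm that orders stock week after week seldom knows the distribution of its demand. It does have records of past demand, together with covariates that help to forecast it. Bertsimas and McCord (2019) proposed to use such records directly in the dynamic programming recursion, replacing each conditional expectation by an average over observations with similar covariates. Their main result (Theorem 1 of that paper) states that, with nearest neighbor averages, the resulting decisions are almost surely optimal in the limit of large samples. We give a short and self-contained proof of this result.

### 1.1 Multistage Optimization with Auxiliary Covariates

We first recall the model. At stage $t=0,\dots,T$ the system is in a state $s\in S_t$, and the decision maker sees an uncertain quantity $Y_t$ and covariates $X_t\in\mathbb R^{d_t}$. A decision $z\in Z_t(s,Y_t)\subset\mathbb R^{p_t}$ costs $g_t(z)$ and leads to the state $f_t(z)\in S_{t+1}$. The initial state is fixed, and we write $Z_0$ for the initial feasible set. The variables $Y_0$ and $X_T$ play no role and are taken to be constant. We denote the support of $X_t$ by $\mathcal X_t$.

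The stage objectives $C_t$ and value functions $Q_t$ are defined backwards from $C_T(z|x)=g_T(z)$ by

$$
\begin{aligned}
Q_t(s;y,x)&=\inf_{z\in Z_t(s,y)}C_t(z|x),\\
C_t(z|x)&=g_t(z)+\mathbb E\big[Q_{t+1}(f_t(z);Y_{t+1},X_{t+1})\,\big|\,X_t=x\big].
\end{aligned}\tag{1}
$$

The functions involved are understood to be measurable, and conditional expectations refer to fixed regular conditional distributions. Given the initial covariates $x_0$, the true cost of an initial decision $z$ is $C_0(z|x_0)$, and the optimal cost is $v^*(x_0)=\inf_{z\in Z_0}C_0(z|x_0)$.

### 1.2 Related Work

The method extends the single-stage framework of Bertsimas and Kallus (2020). The only proof of the multistage theorem that we know is that of Bertsimas and McCord. It bounds the total error by a sum of one-stage errors, maximized over the whole covariate space at every stage after the first. These are controlled by the strong uniform consistency theorem for $k$NN regression (Biau and Devroye 2015, Theorem 12.1; see also Devroye 1978). That theorem depends on a geometric count of the ways in which a moving query point can order $N$ points of $\mathbb R^d$ by distance. Four further lemmas then give uniformity in the decision and convergence of the minimizers.

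Our starting point is that the data-driven recursion only visits sampled covariates. As a computational device this is well known (Rust 1997; Ormoneit and Sen 2002). Shrestha et al. (2021) use it to solve a discounted $k$NN model, although their error bound still involves the number of possible neighbor sets. Park and Hanasusanto (2025) also pose their recursion on sampled states. They obtain sample complexity bounds for a kernel method built from two independent trajectories, assuming bounded Lipschitz value functions. Bertsimas, McCord and Sturt (2023) prove asymptotic optimality of a different, robust method, with covariates observed only once.

The other ingredients of our proof are classical. Averaging and minimization do not amplify errors (cf. Gordon 1995), as the original proof also uses. The argument that nearest neighbors approach the query point goes back to Cover and Hart (1967). Finite covers are the usual route to uniform convergence in sample average approximation (Shapiro et al. 2014).

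### 1.3 Contributions and Structure

1. In Section 2, we measure the error of the recursion only at the covariate values it visits. This is the change that simplifies the analysis.
2. In Section 3, we prove Theorem 1 of Bertsimas and McCord in full. A union bound over $N$ averages replaces the uniform consistency theorem, and one finite cover replaces the lemmas on uniform convergence.
3. In Section 4, we apply the same argument to their finite sample guarantee. The regret rate improves from $N^{-1/(2d)}$ to $N^{-1/(d+2)}$ in dimension $d\ge3$.

We do not address their separate results on tree and forest weights.

## 2 Approach

The training data are i.i.d. copies $(X^i_t,Y^i_t)_{t=0}^T$, $i=1,2,\dots$, of the whole process, of which we use the first $N$. Let $I_t(x)$ be the set of indices of the $k=k_N$ points among $X^1_t,\dots,X^N_t$ closest to $x$. Ties are broken by index, or by any rule that uses only $x$, these $N$ points and independent randomness.

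The $k$NN method puts weight $1/k$ on each index in $I_t(x)$. Starting from $\hat C_T(z|x)=g_T(z)$, it computes

$$
\begin{aligned}
\hat Q_t(s;y,x)&=\inf_{z\in Z_t(s,y)}\hat C_t(z|x),\\
\hat C_t(z|x)&=g_t(z)+\frac1k\sum_{i\in I_t(x)}\hat Q_{t+1}(f_t(z);Y^i_{t+1},X^i_{t+1}),
\end{aligned}\tag{2}
$$

and then solves

$$
\hat v_N(x_0)=\min_{z\in Z_0}\hat C_0(z|x_0).\tag{3}
$$

To solve (3), one needs $\hat C_t(\cdot|x)$ only for $x$ in the set $A_t$ given by

$$
A_0=\{x_0\},\qquad A_t=\{X^1_t,\dots,X^N_t\}\quad(t\ge1).
$$

We use two properties of $A_t$. It has at most $N$ elements. It is also determined by the stage $t$ covariates, so conditioning on them fixes both the query points and their neighbors, while the stage $t+1$ observations remain independent.

### 2.1 Notation

For $t<T$, let

$$
c_t(z;y,x')=g_t(z)+Q_{t+1}(f_t(z);y,x'),\qquad
\bar C_t(z|x)=\frac1k\sum_{i\in I_t(x)}c_t(z;Y^i_{t+1},X^i_{t+1}).
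$$

Thus $C_t$ is the conditional mean of $c_t$, and $\bar C_t$ is its neighbor average. Unlike $\hat C_t$, the average $\bar C_t$ uses the true value function. The *noise* at a decision $z$ is

$$
\eta_t(z)=c_t(z;Y_{t+1},X_{t+1})-C_t(z|X_t),
$$

and $\eta^i_t(z)$ is its value on training sample $i$. We write $B_r(x)$ for the open ball of radius $r$ about $x$.

## 3 Asymptotic Optimality

We use the notion of optimality and the four assumptions of Bertsimas and McCord.

**Definition 1.** A sequence $\hat z_N=\hat z_N(x_0)$ of optimal solutions to (3) is *strongly asymptotically optimal* if, for almost every $x_0$, the following hold with probability one:

1. $\hat v_N(x_0)\to v^*(x_0)$;
2. $C_0(\hat z_N|x_0)\to v^*(x_0)$;
3. every limit point of $(\hat z_N)$ belongs to $\arg\min_{z\in Z_0}C_0(z|x_0)$.

**Assumption 1 (Regularity).** For each $t$, all the sets $Z_t(s,y)$ lie in one compact set $W_t$.

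**Assumption 2 (Existence).** All feasible sets are nonempty, and $c_t(z;Y_{t+1},X_{t+1})$ is integrable for $t<T$ and $z\in W_t$.

**Assumption 3 (Continuity).** For $t<T$, the family of functions $c_t(\cdot\,;y,x')$, indexed by $(y,x')$, is equicontinuous at each point of $W_t$. The function $g_T$ is continuous.

**Assumption 4 (Distribution of uncertainties).** There are constants $\lambda,K>0$ such that, for each $t<T$ and $z\in W_t$:

- (a) the process $(X_t)$ is Markov, and $Y_{t+1}$ is independent of $Y_1,\dots,Y_t,X_0,\dots,X_{t-1}$ given $X_t$;
- (b) $\mathcal X_t$ is compact;
- (c) $\mathbb E[e^{\lambda|\eta_t(z)|}\mid X_t=x]\le K$ for all $x\in\mathcal X_t$;
- (d) $C_t(z|\cdot)$ is continuous on $\mathcal X_t$.

Condition (a) explains why (1) is the right recursion, and the proof does not use it. For part 3 of Definition 1, the set $Z_0$ is understood to be closed. This is a hypothesis of the lemma from which Bertsimas and McCord deduce that part (their Lemma 3). Example 1 in the appendix shows that part 3 is false without it.

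**Theorem 1.** *Let Assumptions 1–4 hold, and let $k/N\to0$ and $k/\log N\to\infty$. Then, for every $x_0\in\mathcal X_0$,*

$$
\sup_{z\in W_0}\big|\hat C_0(z|x_0)-C_0(z|x_0)\big|\to0\quad\text{almost surely},
$$

*and any sequence of optimal solutions to (3) is strongly asymptotically optimal.*

The theorem of Bertsimas and McCord is the case $k=\min\{\lceil aN^\delta\rceil,N-1\}$, with $a>0$ and $\delta\in(0,1)$.

The proof uses two short lemmas. The first is their error recursion, restricted to the sets $A_t$. Fix $x_0\in\mathcal X_0$, and define the accumulated error and the one-stage error by

$$
e_t=\sup_{z\in W_t,\;x\in A_t}\big|\hat C_t(z|x)-C_t(z|x)\big|,\qquad
\Delta_t=\sup_{z\in W_t,\;x\in A_t}\big|\bar C_t(z|x)-C_t(z|x)\big|.
$$

By Assumptions 1 and 3, $C_t(\cdot|x)$ and $\bar C_t(\cdot|x)$ are continuous and bounded on $W_t$, so $\Delta_t$ is finite.

**Lemma 1.** $e_0\le\Delta_0+\dots+\Delta_{T-1}$.

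*Proof.* Since $X^i_{t+1}\in A_{t+1}$, the functions $\hat C_{t+1}(\cdot|X^i_{t+1})$ and $C_{t+1}(\cdot|X^i_{t+1})$ differ by at most $e_{t+1}$ on $W_{t+1}$. So do their infima over any feasible set. Hence, for every state $s$,

$$
\big|\hat Q_{t+1}(s;Y^i_{t+1},X^i_{t+1})-Q_{t+1}(s;Y^i_{t+1},X^i_{t+1})\big|\le e_{t+1}.
$$

Averaging over $i\in I_t(x)$ gives $|\hat C_t-\bar C_t|\le e_{t+1}$, so $e_t\le\Delta_t+e_{t+1}$. Finally, $e_T=0$. ∎

The second lemma is the classical Cramér–Chernoff bound.

**Lemma 2.** *For every $\epsilon>0$ there is $\gamma=\gamma(\epsilon,\lambda,K)>0$ such that, for independent centered variables $\eta^1,\dots,\eta^k$ with $\mathbb Ee^{\lambda|\eta^i|}\le K$,*

$$
P\Big(\Big|\frac1k\sum_{i=1}^k\eta^i\Big|>\epsilon\Big)\le2e^{-\gamma k}.
$$

*Proof.* Choose $u\in(0,1]$ with $Ku<\lambda\epsilon$. The exponential series gives $e^{uv}\le1+uv+u^2e^{|v|}$ for real $v$, so $\mathbb Ee^{\pm u\lambda\eta^i}\le e^{Ku^2}$. By Markov's inequality, the probability is at most $2e^{-ku(\lambda\epsilon-Ku)}$. ∎

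*Proof of Theorem 1.* We show that $\Delta_t\to0$ almost surely. Fix $t<T$ and drop it from the notation.

Let $\epsilon>0$ and $(z^\circ,x^\circ)\in W\times\mathcal X$, and put $m=C(z^\circ|\cdot)$. By Assumptions 3 and 4(d), there is $r>0$ such that

$$
|c(z;\cdot,\cdot)-c(z^\circ;\cdot,\cdot)|\le\epsilon\ \text{ for } z\in B_r(z^\circ),\qquad
|m(x)-m(x^\circ)|\le\epsilon\ \text{ for } x\in B_{3r}(x^\circ),
$$

where balls are taken within $W$ and $\mathcal X$. Let $U=B_r(z^\circ)\times B_r(x^\circ)$. For $(z,x)\in U$, replacing $z$ by $z^\circ$ changes each of $\bar C(z|x)$ and $C(z|x)$ by at most $\epsilon$. Therefore

$$
\big|\bar C(z|x)-C(z|x)\big|\le2\epsilon+\max_{i\in I(x)}\big|m(X^i)-m(x)\big|+\Big|\frac1k\sum_{i\in I(x)}\eta^i(z^\circ)\Big|.\tag{4}
$$

*The bias.* The ball $B_r(x^\circ)$ has positive probability, and $k/N\to0$. By the strong law of large numbers, almost surely it contains at least $k$ of $X^1,\dots,X^N$ for all large $N$. In that case the $k$ nearest neighbors of any $x\in B_r(x^\circ)$ lie in $B_{2r}(x)\subset B_{3r}(x^\circ)$. The middle term of (4) is then at most $2\epsilon$.

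*The noise.* Condition on $X^1,\dots,X^N$ and on any randomness used to break ties. The sets $I(x)$, $x\in A$, are now at most $N$ fixed sets of size $k$. Because the samples are i.i.d., the variables $\eta^i(z^\circ)$ are conditionally independent and centered. Assumption 4(c), Lemma 2 and a union bound give

$$
P\Big(\max_{x\in A}\Big|\frac1k\sum_{i\in I(x)}\eta^i(z^\circ)\Big|>\epsilon\Big)\le2Ne^{-\gamma k},
$$

first conditionally and hence unconditionally. This is summable in $N$, since $k/\log N\to\infty$. By the Borel–Cantelli lemma, almost surely the maximum is at most $\epsilon$ for all large $N$.

*The cover.* We have shown that, almost surely, $|\bar C-C|\le5\epsilon$ on $U\cap(W\times A)$ for all large $N$. The open sets $U$ do not depend on the data, and finitely many of them cover the compact set $W\times\mathcal X$. Thus $\limsup_N\Delta\le5\epsilon$ almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ gives $\Delta\to0$ almost surely.

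*Optimality.* Lemma 1 now gives $e_0\to0$ almost surely, which is the first assertion. Part 1 of Definition 1 follows from $|\hat v_N(x_0)-v^*(x_0)|\le e_0$. Part 2 follows from

$$
v^*(x_0)\le C_0(\hat z_N|x_0)\le\hat v_N(x_0)+e_0\le v^*(x_0)+2e_0.\tag{5}
$$

By part 2 and the continuity of $C_0(\cdot|x_0)$, every limit point of $(\hat z_N)$ has true cost $v^*(x_0)$. It lies in the closed set $Z_0$, which proves part 3. ∎

The only properties of the covariate space used above are compactness and the triangle inequality. Theorem 1 therefore holds, with the same proof, when the supports $\mathcal X_t$ are arbitrary compact metric spaces. Uniform consistency of $k$NN regression is false in that generality (Example 2 in the appendix), so the argument does not implicitly reprove it.

## 4 Finite Sample Guarantees

In this section, we make the argument quantitative. We use Assumptions 6–8 of Bertsimas and McCord, writing the subgaussian condition in the standard form that their proof uses and capping the lower bound on the mass of a ball at one.

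**Assumption 5.** There are constants $L,M,\sigma,\kappa>0$ and $d\ge1$ such that, for all $t<T$, $z\in W_t$ and $x\in\mathcal X_t$:

- (a) $Q_{t+1}(f_t(\cdot);y,x')$ is $L$-Lipschitz on $W_t$ for every $(y,x')$, and $C_t(z|\cdot)$ is $M$-Lipschitz;
- (b) $P(\|X_t-x\|\le r)\ge\min\{1,\kappa r^d\}$ for all $r>0$;
- (c) $\mathbb E[e^{\theta\eta_t(z)}\mid X_t=x]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

Let $p=\max_tp_t$ and $D=\max_t\operatorname{diam}W_t$.

**Theorem 2.** *Let Assumptions 1–5 hold. Fix $x_0\in\mathcal X_0$, $1\le k\le N$ and $\alpha\in(0,1)$, and put $\ell=\log\big(3TN(1+2DLN)^p/\alpha\big)$. With probability at least $1-\alpha$, every optimal solution $\hat z_N$ to (3) satisfies*

$$
C_0(\hat z_N|x_0)-v^*(x_0)\le2T\left[\sigma\sqrt{\frac{2\ell}k}+M\Big(\frac{2k+8\ell}{\kappa N}\Big)^{1/d}+\frac2N\right].
$$

For $k$ of order $N^\delta$, the bound is of order $T(N^{-\delta/2}+N^{(\delta-1)/d})$ up to logarithmic factors. Theorem 4 of Bertsimas and McCord has these two terms and a third, of order $TN^{-1/(2d)}$. With the third term removed, the choice $\delta=2/(d+2)$ gives the rate $TN^{-1/(d+2)}$ in every dimension. This is the usual exponent for $k$NN regression with a Lipschitz regression function (see Jiang 2019).

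*Proof.* Fix $t<T$. Let $F$ be a maximal subset of $W_t$ whose points are more than $1/(LN)$ apart. Comparing volumes gives $|F|\le(1+2DLN)^p$. The term $g_t$ cancels in $\bar C_t-C_t$, so this difference is $2L$-Lipschitz in $z$. Restricting $z$ to $F$ therefore lowers $\Delta_t$ by at most $2/N$.

Consider one query point $x$, namely $x_0$ if $t=0$ and some $X^j_t$ otherwise. For $z\in F$, condition as in the proof of Theorem 1. Assumption 5(c) and Markov's inequality give

$$
P\Big(\Big|\frac1k\sum_{i\in I_t(x)}\eta^i_t(z)\Big|>\sigma\sqrt{2\ell/k}\Big)\le2e^{-\ell}.
$$

Next, let $r=((2k+8\ell)/(\kappa N))^{1/d}$ and $q=\min\{1,\kappa r^d\}$. Given $x$, the number of stage $t$ sample points within distance $r$ of $x$ stochastically dominates a $\mathrm{Binom}(N,q)$ variable. This includes the case $x=X^j_t$, where sample $j$ is always counted.

If $q=1$, this number is $N\ge k$. Otherwise the binomial variable has mean $\mu=2k+8\ell$. Chernoff's bound states that a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Mitzenmacher and Upfal 2005, Theorem 4.5). In both cases, all $k$ nearest neighbors of $x$ lie within distance $r$, except with probability at most $e^{-\ell}$.

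Over all stages, query points and points of $F$, the exceptional events have total probability at most $3TN(1+2DLN)^pe^{-\ell}=\alpha$. Outside them, splitting into bias and noise as in (4) gives

$$
\Delta_t\le\frac2N+Mr+\sigma\sqrt{2\ell/k}\qquad\text{for every }t<T.
$$

The claim follows from Lemma 1 and (5). ∎

## 5 Conclusion

We have shown that the asymptotic optimality of nearest neighbor prescriptions does not require an accurate regression estimate on the whole covariate space. Accuracy at the sampled covariates suffices, and it follows from a union bound. This gives an elementary proof of the theorem of Bertsimas and McCord, extends it to compact metric spaces, and leads to a sharper finite sample bound.

## Appendix: Two Examples

These examples support remarks in Section 3 and are not used in the proofs.

**Example 1 (Part 3 of Definition 1 needs a closed feasible set).** Let $T=1$, let $X_0$ be constant, and let $Y_1$ be uniform on $[-1,1]$. Take $W_0=[-1,1]\cup\{2\}$, $Z_0=W_0\setminus\{0\}$, $g_0=0$ and $f_0(z)=z$. Let $Q_1(z;y)=z^2-2zy$ for $|z|\le1$, and $Q_1(2;y)=0$. This value function arises when $g_1$ is the identity and $Z_1(z,y)$ is the corresponding singleton.

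Assumptions 1–4 hold, and the only true minimizer is $2$. With ties broken by index, however, $\hat z_N$ is almost surely the mean of $Y^1_1,\dots,Y^k_1$, which tends to the infeasible point $0$.

**Example 2 (Uniform consistency can fail in a compact metric space).** Let $k_N\to\infty$ and $k_N/N\to0$. Choose an increasing sequence $N_n$ with $2^{-n}N_n\ge4k_{N_n}$. Let the block $G_n$ consist of the integers $1,\dots,N_n^3$ together with all sets of these integers. Let $\mathcal X$ be the disjoint union of the blocks and one further point $\infty$.

Put two distinct points at distance $2^{-n}$, where $G_n$ is the first block containing either of them. The one exception is that an integer of $G_n$ is at distance $2^{-n-1}$ from each set in $G_n$ that contains it. This is a metric, because the distances within a block differ by a factor of at most two, and in any other triangle the two longest sides are equal. The space is compact, because each neighborhood of $\infty$ omits only finitely many points.

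Give $G_n$ probability $2^{-n}$. Spread a fraction $N_n^{-3}$ of this mass evenly over its sets, and the rest evenly over its integers. The support is then all of $\mathcal X$. Let the responses be fair random signs independent of the covariates, so that the regression function is zero.

Take $N=N_n$. With probability tending to one, at least $2k$ sample points fall in $G_n$, and all the sample points in $G_n$ are distinct integers. Some $k$ of them have the same sign. The set formed by these $k$ integers is a point of $\mathcal X$, and they are exactly its $k$ nearest neighbors. The $k$NN estimate at that point is $\pm1$, so the uniform error does not tend to zero.
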